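\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\fam}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathcal{R}}
\newcommand{\fld}{\mathsf{Q}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Inexact separable log-partition bounds]{An optimality theorem for inexact separable log-partition bounds}
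\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62B11; Secondary 94A17, 49L25, 62F15, 82B44}

\keywords{Variational free energy; log-partition function; separable bound; Hopf--Lax formula; mean-field approximation; Sherrington--Kirkpatrick model}

\begin{abstract}
On a finite set, a reference distribution $p$ and a log-weight $u$ determine a log-partition function $\Psi_p(u)$ and a target proportional to $pe^u$. A separable bound is a function $A(p)+B(u)$ that majorizes $-\Psi_p(u)$. Rubin proved that a separable bound which is exact for all models with a given target is a variational free energy. We ask whether other functionals can do better when only $M$ bounds are available and none is required to be exact. The error at a target is the largest gap of the best bound over all models with that target. We prove that every separable bound lies above a separable path average of free energies. It follows that any $M$ separable bounds are matched in expectation, at every target, by the free energy on one random trial class of $M$ points. The free energy is thus optimal on average over any law of targets. For the worst target it can be beaten, already with two states and two bounds. We give two applications. On the Sherrington--Kirkpatrick model with $N$ spins at fixed temperature, $e^{o(N^2)}$ separable bounds cannot improve on the expected error of naive mean field by more than $o(N)$. On $n$ states, approximating every partition function within a factor $K$ takes $\exp((1+o(1))n/(eK))$ separable bounds, when $K\to\infty$ and $K\le n/\log^3n$.
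\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $p$ be a strictly positive distribution on a finite set $\X$, and let $u\in\R^{\X}$. The model $(p,u)$ has log-partition function and target
\[
\Psi_p(u)=\log\sum_x p(x)e^{u(x)},\qquad \pi_{p,u}=p\,e^{u-\Psi_p(u)}.
\]
For any trial distribution $Q$, the variational free energy $F(Q;p,u)=\KL{Q}{p}-\E_Q[u]$ obeys
\begin{equation}\label{eq:identity}
\Psi_p(u)+F(Q;p,u)=\KL{Q}{\pi_{p,u}}\ \ge\ 0 .
\end{equation}
With $Q$ fixed, $F$ is therefore an upper bound on $-\Psi_p(u)$ of the form $A(p)+B(u)$. We call any such bound \emph{separable}. Rubin \cite{Rubin} showed that $F(Q;\cdot,\cdot)$ is the only separable bound that is exact for all models with target $Q$. He concluded that, under these hypotheses, the designer of a variational method may choose the trial class but has no say in the functional.

Variational methods are used, however, when the trial class is too small to contain the target \cite{WainwrightJordan}. Exactness at targets that do not occur is then of no value, and one would gladly exchange it for a smaller gap at those that do. This suggests the following question.
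\begin{quote}
Given a budget of $M$ separable bounds, none of which need be exact anywhere, can one do better than to spend it on $M$ free energies?
\end{quote}
We judge a family of bounds at a target $\pi$ by the gap of its best member, taking the worst case over all models with target $\pi$. For a single bound, this is the quantity that Rubin's tightness hypothesis sets to zero. The reference distribution must be allowed to vary, since for a fixed $p$ one separable bound can be exact for all $u$ (Example~\ref{ex:fixed}).

The answer is no on average over targets, and sometimes yes for the worst target. Theorem~\ref{thm:path} shows that every separable bound can be improved to an integral of free energies along a path. Theorem~\ref{thm:main} deduces that any $M$ separable bounds are matched in expectation, at every target, by a random trial class of the same size. Hence the free energy is optimal for every law of targets, with no loss in the size or in the error. The randomization cannot be removed: on two states, a pair of oscillating bounds has smaller maximal error on three targets than any pair of free energies (Example~\ref{ex:minimax}). Corollary~\ref{cor:worst} limits how much can be saved in this way.

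These results turn lower bounds for trial classes into lower bounds for all separable functionals, and we work out two cases. For the Sherrington--Kirkpatrick model at fixed temperature, the expected error of naive mean field is optimal up to $o(N)$ among all families of $e^{o(N^2)}$ separable bounds (Theorem~\ref{thm:SK}). In that range neither a new functional nor a new trial class helps at leading order. For the full simplex, we find the sharp exponent of the number of separable bounds needed to approximate all partition functions within a large factor (Theorem~\ref{thm:rank}).

\subsection*{Relation to prior work}
The closest result is the uniqueness theorem of \cite{Rubin}, from which we take the hypotheses of separability and nonnegativity. It concerns one bound at a time with error zero, and we recover it in Remark~\ref{rem:rubin}. Sklaviadis et al.\ \cite[Appendix~A]{Sklaviadis} characterize the Kullback--Leibler term when the other term is an expected loss, again assuming equality at the target. We know of no earlier comparison between the free energy and arbitrary inexact separable bounds.

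The tools are classical. A separable bound is a feasible pair of potentials for a Kantorovich dual problem. Interpolating such a pair by the Hopf--Lax formula is standard in optimal transport \cite[Chapter~7]{Villani}, and the semiconcavity that we use is standard in Hamilton--Jacobi theory \cite{CannarsaSinestrari}. Our averaging over translations follows the Hunt--Stein argument \cite{LehmannRomano}. The reduction of streaming algorithms to linear sketches by Li, Nguyen and Woodruff \cite{LNW} is similar in spirit. The point specific to our problem is that the interpolation produces trial distributions whose law, after averaging, does not depend on the target.

Upper bounds on the mean-field error of Ising models are due to Basak and Mukherjee \cite{BasakMukherjee}, Jain, Koehler and Risteski \cite{JKR}, and Eldan \cite{Eldan}, among others. We use the bound of \cite{JKR} to prove a lower bound for competing methods, after passing to conditional means as in Bregman clustering \cite{Banerjee}. Jain, Koehler and Mossel \cite{JKM} prove a lower bound for the free energy on trial classes closed under products and conditioning, using block-diagonal models adapted to the class. Theorem~\ref{thm:SK} concerns a fixed random model, allows any separable functional, and restricts only the size of the family. The quantity in Theorem~\ref{thm:rank} is an approximate version of the Barvinok rank of tropical linear algebra \cite{DSS}.

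\subsection*{Organization}
Notation is collected in Section~\ref{sec:setting} and two lemmas in Section~\ref{sec:lemmas}. The results are stated in Section~\ref{sec:statements}. The general theorems are proved in Section~\ref{sec:proof} and the applications in Section~\ref{sec:applications}. Section~\ref{sec:sharpness} contains the counterexamples, and Section~\ref{sec:discussion} comments on the method and its limits.

\section{Setting}\label{sec:setting}

Let $n=|\X|\ge2$, and let $\PP$ be the closed simplex of distributions on $\X$. Trial distributions may lie on its boundary. We write $H$ for Shannon entropy, $\langle\cdot,\cdot\rangle$ for the standard pairing on $\R^{\X}$, and
\[
\Phi(s)=\log\sum_x e^{s(x)},\qquad \rho(s)=e^{s-\Phi(s)}\in\PP .
\]

Fix a linear subspace $V\subseteq\R^{\X}$ of dimension $d$ that contains the constant vector $\one$, and let $\fam=\rho(V)$ be the corresponding exponential family. A \emph{model} is a pair $(p,u)\in\fam\times V$; its target again lies in $\fam$. The setting of \cite{Rubin} is $V=\R^{\X}$. Smaller spaces allow bounds that are valid only for a restricted class, such as Ising models. For $s=\log p+u$ we have
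\begin{equation}\label{eq:dictionary}
\begin{gathered}
\Psi_p(u)=\Phi(s),\qquad F(Q;p,u)=-H(Q)-\langle Q,s\rangle,\\
\KL{Q}{\rho(s)}=\Phi(s)-H(Q)-\langle Q,s\rangle .
\end{gathered}
\end{equation}

A \emph{trial class of size $M$} is a list $C=(Q_1,\dots,Q_M)\in\PP^M$, and we put
\[
\KL{C}{\pi}=\min_{j\le M}\KL{Q_j}{\pi}.
\]
For $\pi\in\fam$ this is a continuous function of $C$ on the compact set $\PP^M$.

We never assume that a bound is measurable. The integral of a nonnegative function that may be nonmeasurable means its lower integral, the supremum of the integrals of its measurable minorants. Our lower bounds then hold for the upper integral as well.

\section{Two lemmas}\label{sec:lemmas}

The first lemma concerns the log-partition function at temperature $t$,
\[
\phi(t,y)=t\,\Phi(y/t),\qquad t>0,\ y\in\R^{\X}.
\]
It matters that its constants do not depend on $y$.

\begin{lemma}\label{lem:perspective}
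We have $|\phi(t,y)-\phi(t',y')|\le|t-t'|\log n+\|y-y'\|_\infty$. If $Q=\rho(y/t)$, then for all $|a|<t/2$ and $v\in\R^{\X}$,
\[
\phi(t+a,y+v)\le\phi(t,y)+aH(Q)+\langle Q,v\rangle+\frac2t\bigl(\|v\|_\infty^2+na^2\bigr).
\]
\end{lemma}

\begin{proof}
Differentiation gives $\nabla_y\phi=Q$ and $\partial_t\phi=\Phi(y/t)-\langle Q,y/t\rangle=H(Q)\in[0,\log n]$. This proves the first claim. The second derivative of $\phi$ in the direction $(a,v)$ is
\[
\frac1t\Var_Q(v-ay/t)=\frac1t\Var_Q(v-a\log Q)\le\frac2t\bigl(\|v\|_\infty^2+na^2\bigr),
\]
because $y/t-\log Q$ is constant and $q\log^2q\le1$ on $(0,1]$. The temperature exceeds $t/2$ along the segment from $(t,y)$ to $(t+a,y+v)$, so Taylor's theorem gives the second claim.
\end{proof}

The second lemma converts random trial distributions into deterministic classes.

\begin{lemma}\label{lem:net}
Let $\mathcal T\subseteq\fam$, $r\ge0$ and $R\ge1$. Suppose that a Borel probability measure on $\PP$ gives mass at least $1/R$ to $\{Q:\KL{Q}{\pi}\le r\}$ for every $\pi\in\mathcal T$. Then some trial class $C$ of size at most $c\,dR\log(2R)$ has $\KL{C}{\pi}\le r$ for all $\pi\in\mathcal T$. Here $c$ is an absolute constant.
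\end{lemma}

\begin{proof}
The $\varepsilon$-net theorem \cite{HausslerWelzl,BEHW} states that, for any Borel probability measure on $\R^k$, a sample of $O(kR\log(2R))$ independent points meets every closed half-space of measure at least $1/R$, with positive probability. By \eqref{eq:dictionary}, the sets in the statement are preimages of closed half-spaces under the continuous map
\[
Q\longmapsto\bigl(H(Q),\langle Q,\cdot\rangle|_V\bigr)\in\R\times V^*\cong\R^{d+1}.
\]
Apply the theorem to the image measure.
\end{proof}

\section{Hypotheses and statements}\label{sec:statements}

A \emph{separable bound} is a function $G:\fam\times V\to\R$ with the following two properties.
\begin{itemize}
\item[(S)] \textbf{Separability.} $G(p,u)=A(p)+B(u)$ for some $A:\fam\to\R$ and $B:V\to\R$.
\item[(N)] \textbf{Nonnegativity.} $\Psi_p(u)+G(p,u)\ge0$ for every model.
\end{itemize}

\begin{definition}[Scheme, gap, error]
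A \emph{scheme of size $M$} is a list $G_1,\dots,G_M$ of separable bounds. Its \emph{gap} at a model and its \emph{error} at a target $\pi\in\fam$ are
\[
\gap(p,u)=\Psi_p(u)+\min_{j\le M}G_j(p,u),\qquad
\Gamma(\pi)=\sup\{\gap(p,u):\pi_{p,u}=\pi\}.
\]
\end{definition}

The index $j$ plays the part of the variational parameter, but it need not label a distribution. A trial class $C$ gives the scheme $G_j=F(Q_j;\cdot,\cdot)$, whose error is $\KL{C}{\pi}$ by \eqref{eq:identity}.

\begin{theorem}\label{thm:path}
For every separable bound $G$ there is a Borel map $\fld:(0,1)\times V\to\PP$, unchanged when a constant vector is added to its second argument, such that
\[
G^\flat(p,u):=\int_0^1F\bigl(\fld(t,\,t\log p-(1-t)u);\,p,u\bigr)\,dt
\]
is a separable bound and $G^\flat\le G$. In particular, for every model,
\begin{equation}\label{eq:path}
\Psi_p(u)+G(p,u)\ \ge\ \int_0^1D\bigl(\fld(t,\,t\log p-(1-t)u)\,\big\|\,\pi_{p,u}\bigr)\,dt,
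\end{equation}
with equality if $G$ is minimal among separable bounds in the pointwise order.
\end{theorem}

\begin{theorem}\label{thm:main}
For every scheme of size $M$ there is a random trial class $C$ of size $M$, whose law does not depend on the target, such that
\begin{equation}\label{eq:main}
\E\,\KL{C}{\pi}\le\Gamma(\pi)\qquad\text{for all }\pi\in\fam .
\end{equation}
Consequently, for every Borel probability measure $\mu$ on $\fam$, some deterministic trial class $C_\mu$ of size $M$ satisfies
\[
\int\KL{C_\mu}{\pi}\,d\mu(\pi)\le\int\Gamma(\pi)\,d\mu(\pi).
\]
\end{theorem}

When $M=1$, convexity lets us replace the random trial distribution in \eqref{eq:main} by its mean. When $M=2$, no deterministic class need satisfy \eqref{eq:main}. One can still obtain a uniform guarantee by enlarging the class.

\begin{corollary}\label{cor:worst}
Suppose that a scheme of size $M$ has error at most $\varepsilon\ge0$ on $\mathcal T\subseteq\fam$. Let $\eta>0$ and $R=M(1+\varepsilon/\eta)$. Then some trial class of size at most $c\,dR\log(2R)$ has error at most $\varepsilon+\eta$ on $\mathcal T$.
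\end{corollary}

For the first application, let $\X=\{-1,1\}^N$ and let $V$ contain the constants and all products $x_ix_j$. Fix $\beta>0$. For $J=(J_{ij})_{i<j}$ put
\[
s_J(x)=\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}x_ix_j,\qquad \pi_J=\rho(s_J),\qquad
\Delta(J)=\min_{Q\text{ product}}\KL{Q}{\pi_J}.
\]
Thus $\Delta(J)$ is the error of naive mean field.

\begin{theorem}\label{thm:SK}
Let the $J_{ij}$ be independent standard Gaussians.
\begin{itemize}
\item[(a)] Every scheme of size $M$ satisfies
\[
\E\,\Gamma(\pi_J)\ \ge\ \E\,\Delta(J)-5\,(\beta^2N\log M)^{1/3}.
\]
\item[(b)] Some class of $(2N+1)^N$ product measures has expected error at most $\E\,\Delta(J)+\beta\sqrt N$.
\item[(c)] For each $\delta>0$ there is $k$, depending only on $\delta$, such that some trial class of size at most $k^{N^2}$ has expected error at most $\delta\beta^2N$.
\item[(d)] If $\beta<1/2$, then $\E\,\Delta(J)=(\beta^2/4+o(1))N$ as $N\to\infty$.
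\end{itemize}
\end{theorem}

So the least expected error stays at $\E\,\Delta(J)+o(N)$ throughout the range $N\log(2N+1)\le\log M=o(N^2)$. Part (d) is a standard consequence of known results. Together with (c), it shows that for $\beta<1/2$ the order $N^2$ cannot be raised.

For the second application take $V=\R^{\X}$, and let $M(n,K)$ be the least size of a scheme whose gap is at most $\log K$ at every model. Equivalently, $M(n,K)$ is the least $M$ for which there are positive functions $a_j,b_j$ with
\[
K^{-1}\langle p,\ell\rangle\ \le\ \max_{j\le M}a_j(p)\,b_j(\ell)\ \le\ \langle p,\ell\rangle
\]
for all strictly positive distributions $p$ and all strictly positive likelihood vectors $\ell$.

\begin{theorem}\label{thm:rank}
If $K\to\infty$ and $K\le n/\log^3n$, then
\[
\log M(n,K)=(1+o(1))\,\frac{n}{eK}.
\]
Free energies attain this exponent.
\end{theorem}

\section{Proofs of Theorems~\ref{thm:path} and~\ref{thm:main}}\label{sec:proof}

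\begin{proof}[Proof of Theorem~{\upshape\ref{thm:path}}]
Write $G(p,u)=A(p)+B(u)$.

\smallskip
\emph{Step 1: interpolating the two summands.} For $t>0$ and $w\in V$ define
\begin{equation}\label{eq:hopflax}
W(t,w)=\inf_{u\in V}\bigl\{\phi(t,w+u)+B(u)\bigr\}.
\end{equation}
Since $\phi(1,\log p+u)=\Psi_p(u)$, hypothesis (N) gives
\begin{equation}\label{eq:end1}
W(1,\log p)\ge-A(p)\qquad(p\in\fam).
\end{equation}
By Lemma~\ref{lem:perspective}, the functions of $(t,w)$ under the infimum have a common Lipschitz constant. Their infimum is finite at one point by \eqref{eq:end1}. It is therefore finite and Lipschitz everywhere, and extends continuously to $t=0$. Moreover $W(t,-u)\le\phi(t,0)+B(u)=t\log n+B(u)$, so
\begin{equation}\label{eq:end0}
W(0,-u)\le B(u)\qquad(u\in V).
\end{equation}

\smallskip
\emph{Step 2: extracting trial distributions.} For $t>0$, let $\mathcal Z(t,w)$ be the set of $Q\in\PP$ such that
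\begin{equation}\label{eq:super}
W(t+a,w+v)\le W(t,w)+aH(Q)+\langle Q,v\rangle+\frac2t\bigl(\|v\|_\infty^2+na^2\bigr)
\end{equation}
for all $|a|<t/2$ and $v\in V$. To see that this set is nonempty, take a minimizing sequence $u_k$ in \eqref{eq:hopflax}. After passing to a subsequence, $Q_k=\rho((w+u_k)/t)$ converges to some $Q\in\PP$. Lemma~\ref{lem:perspective} gives
\begin{align*}
W(t+a,w+v)&\le\phi(t+a,w+u_k+v)+B(u_k)\\
&\le\phi(t,w+u_k)+B(u_k)+aH(Q_k)+\langle Q_k,v\rangle+\frac2t\bigl(\|v\|_\infty^2+na^2\bigr),
\end{align*}
and \eqref{eq:super} follows in the limit.

Since $W$ and $H$ are continuous, $\mathcal Z$ has closed graph in $(0,\infty)\times V\times\PP$. Since $W(t,w+b\one)=W(t,w)+b$ for $b\in\R$, the set $\mathcal Z(t,w)$ depends on $w$ only modulo constants. A correspondence with closed graph and nonempty values in a compact metric space has a Borel selection, by the Kuratowski--Ryll-Nardzewski theorem \cite{Kechris}. Choose such a selection $\fld$ on $(0,1)\times(V/\R\one)$.

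\smallskip
\emph{Step 3: integrating along a segment.} Fix a model and put
\[
s=\log p+u,\qquad w_t=-u+ts=t\log p-(1-t)u,\qquad h(t)=W(t,w_t).
\]
The function $h$ is Lipschitz on $[0,1]$. For $0<t<1$, take $v=as$ in \eqref{eq:super} and use \eqref{eq:dictionary}. This gives
\[
h(t+a)\le h(t)-a\,F(\fld(t,w_t);p,u)+O(a^2)
\]
for small $a$ of either sign. Hence $h'(t)=-F(\fld(t,w_t);p,u)$ wherever $h$ is differentiable. Integration yields
\begin{equation}\label{eq:flat}
G^\flat(p,u)=h(0)-h(1)=W(0,-u)-W(1,\log p).
\end{equation}
So $G^\flat$ satisfies (S), and $G^\flat\le G$ by \eqref{eq:end1} and \eqref{eq:end0}. By \eqref{eq:identity}, $\Psi_p(u)+G^\flat(p,u)$ equals the right side of \eqref{eq:path}. This proves \eqref{eq:path} and shows that $G^\flat$ satisfies (N). If $G$ is minimal, then $G=G^\flat$.
\end{proof}

The trial distributions in \eqref{eq:path} depend on the model, so \eqref{eq:path} does not yet provide a trial class. However, changing the model while keeping its target translates the segment $w_t$, and all translates occur. Averaging over them removes the dependence on the target.

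\begin{proof}[Proof of Theorem~{\upshape\ref{thm:main}}]
Let $\fld_j$ be the map that Theorem~\ref{thm:path} associates with $G_j$, and put
\[
C(t,w)=\bigl(\fld_1(t,w),\dots,\fld_M(t,w)\bigr).
\]

\smallskip
\emph{Step 1: models with a common target.} Fix $\pi\in\fam$ and let $s=\log\pi\in V$. For $y\in V$ define
\[
p_y=\rho(y+s),\qquad u_y=\Phi(y+s)\one-y .
\]
Then $\log p_y+u_y=s$, so this model has target $\pi$. Its segment $-u_y+ts$ equals $y+ts$ modulo constants. Apply \eqref{eq:path} to each $G_j$ and move the minimum over $j$ inside the integral:
\begin{equation}\label{eq:orbit}
\gap(p_y,u_y)\ \ge\ \int_0^1\KL{C(t,y+ts)}{\pi}\,dt\qquad(y\in V).
\end{equation}

\smallskip
\emph{Step 2: averaging.} For $L>0$, let $Y$ have density $f_L(y)\propto e^{-\|y\|_\infty/L}$ on $V$, and let $\tau$ be independent and uniform on $(0,1)$. The law of $C_L=C(\tau,Y)$ does not involve $\pi$. For $0\le t\le1$ we have $f_L(w-ts)\ge e^{-\|s\|_\infty/L}f_L(w)$. Integrate \eqref{eq:orbit} against $f_L$ and substitute $w=y+ts$. Since the integrand is nonnegative,
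\begin{equation}\label{eq:finiteL}
\Gamma(\pi)\ \ge\ \E\,\gap(p_Y,u_Y)\ \ge\ e^{-\|\log\pi\|_\infty/L}\;\E\,\KL{C_L}{\pi}.
\end{equation}

\smallskip
\emph{Step 3: passing to the limit.} As $\PP^M$ is compact, $C_L$ converges in law to some $C$ along a sequence $L\to\infty$. This sequence is chosen without reference to $\pi$. For each $\pi\in\fam$ the function $\KL{\cdot}{\pi}$ is bounded and continuous on $\PP^M$, so \eqref{eq:finiteL} gives \eqref{eq:main}. Finally, Tonelli's theorem gives $\E\int\KL{C}{\pi}\,d\mu\le\int\Gamma\,d\mu$, and some realization of $C$ does at least as well as the mean.
\end{proof}

\begin{proof}[Proof of Corollary~{\upshape\ref{cor:worst}}]
Let $C$ satisfy \eqref{eq:main}. For $\pi\in\mathcal T$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr\bigl[\KL{C}{\pi}\le\varepsilon+\eta\bigr]\ge\frac{\eta}{\varepsilon+\eta}.
\end{equation}
A uniformly chosen member $Q$ of $C$ therefore has $\KL{Q}{\pi}\le\varepsilon+\eta$ with probability at least $1/R$. Apply Lemma~\ref{lem:net} to the law of $Q$.
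\end{proof}

\section{Proofs of Theorems~\ref{thm:SK} and~\ref{thm:rank}}\label{sec:applications}

We use the following result of Jain, Koehler and Risteski \cite[Theorem~1.1]{JKR}. If $\Theta$ is a symmetric $N\times N$ matrix with zero diagonal, then the mean-field error of the distribution proportional to $\exp(\sum_{i<j}\Theta_{ij}x_ix_j)$ is at most $3N^{2/3}\|\Theta\|_F^{2/3}$. With $\Theta_{ij}=\beta J_{ij}/\sqrt N$ and $|J|^2=\sum_{i<j}J_{ij}^2$, this reads
\begin{equation}\label{eq:JKR}
\Delta(J)\le3\bigl(2\beta^2N|J|^2\bigr)^{1/3}\qquad\text{for every }J.
\end{equation}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm:SK}}]
Put
\[
\Phi_{\mathrm{mf}}(J)=\max_{Q\text{ product}}\bigl\{H(Q)+\langle Q,s_J\rangle\bigr\}=\Phi(s_J)-\Delta(J).
\]
As a maximum of affine functions, $\Phi_{\mathrm{mf}}$ is convex.

(a) By Theorem~\ref{thm:main}, it suffices to bound $\E\,\KL{C}{\pi_J}$ from below for a fixed class $C=(Q_1,\dots,Q_M)$. Let $\iota=\iota(J)$ be the first index minimizing $\KL{Q_j}{\pi_J}$, and let $\bar J=\E[J\mid\iota]$.

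If the event $\{\iota=j\}$ has probability $q_j>0$ and $z=\E[J\mid\iota=j]$, then Jensen's inequality gives
\[
e^{|z|^2}\le\E\bigl[e^{z\cdot J}\mid\iota=j\bigr]\le e^{|z|^2/2}/q_j .
\]
Hence $\E|\bar J|^2\le2\sum_jq_j\log(1/q_j)\le2\log M$. By \eqref{eq:JKR} and concavity of the cube root,
\[
\E\,\Delta(\bar J)\le3(4\beta^2N\log M)^{1/3}\le5(\beta^2N\log M)^{1/3}.
\]
Since $s_J$ is linear in $J$ and $\Phi_{\mathrm{mf}}$ is convex,
\begin{align*}
\E\bigl[H(Q_\iota)+\langle Q_\iota,s_J\rangle\bigr]
&=\E\bigl[H(Q_\iota)+\langle Q_\iota,s_{\bar J}\rangle\bigr]\le\E\,\Phi(s_{\bar J})\\
&=\E\,\Phi_{\mathrm{mf}}(\bar J)+\E\,\Delta(\bar J)\le\E\,\Phi_{\mathrm{mf}}(J)+\E\,\Delta(\bar J).
\end{align*}
Subtracting from $\E\,\Phi(s_J)$ gives $\E\,\KL{C}{\pi_J}\ge\E\,\Delta(J)-\E\,\Delta(\bar J)$, which proves (a).

(b) Take the product measures whose means are multiples of $1/N$. Round the means of an optimal product measure toward zero. Its entropy does not decrease, and each product of two means changes by at most $2/N$. The loss is at most $2\beta N^{-3/2}\sum_{i<j}|J_{ij}|$, whose expectation is at most $\beta\sqrt N$.

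(c) Partition $\R$ into $k$ intervals so that a standard Gaussian differs from its conditional mean, given its interval, by at most $\delta$ in mean square. Apply this to each coordinate of $J$ to obtain $\widehat J$, and take the possible values of $\pi_{\widehat J}$ as the trial class. Since $\E[J\mid\widehat J]=\widehat J$,
\[
\E\,\KL{\pi_{\widehat J}}{\pi_J}=\E\,\Phi(s_J)-\E\,\Phi(s_{\widehat J}).
\]
Replace the coordinates of $\widehat J$ by those of $J$ one at a time. At each step the linear Taylor term has mean zero, by independence of the coordinates, and the second derivative is at most $\beta^2/N$. The total increase is at most $\binom N2\beta^2\delta/(2N)\le\delta\beta^2N$.

(d) For $\beta<1$ we have $\Phi(s_J)/N\to\log2+\beta^2/4$ in probability \cite{ALR}. The largest eigenvalue of $\Theta$ tends to $2\beta$ in probability \cite{AGZ}. A product measure with mean vector $m$ satisfies
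\[
H(Q)+\langle Q,s_J\rangle\le N\log2-\tfrac12|m|^2+\tfrac12m^{\top}\Theta m,
\]
with equality at $m=0$. For $\beta<1/2$ it follows that $\Phi_{\mathrm{mf}}(J)=N\log2$ with probability tending to one. Thus $\Delta(J)/N\to\beta^2/4$ in probability, and $\Delta\ge0$ gives $\liminf\E\,\Delta(J)/N\ge\beta^2/4$. Conversely, Jensen's inequality gives $\E\,\Delta(J)\le\E\,\Phi(s_J)-N\log2\le\beta^2N/4$.
\end{proof}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm:rank}}]
In the stated range $n\to\infty$ and $\log n=o(n/K)$. Write $U_I$ for the uniform distribution on $I\subseteq\X$.

\smallskip
\emph{Step 1: the lower bound.} Take a scheme of size $M$ with gap at most $\log K$. Theorem~\ref{thm:main} gives a random class with $\E\,\KL{C}{\pi}\le\log K$ for all strictly positive $\pi$. By Fatou's lemma the same holds for all $\pi\in\PP$.

Let $I$ be a uniformly random set of $m=\lfloor n/e\rfloor$ states, independent of $C$, and let $\eta=1/K$. If $\KL{Q}{U_I}\le\log K+\eta$, then $\supp Q\subseteq I$ and $|\supp Q|\ge e^{H(Q)}\ge e^{-\eta}m/K$. A fixed set of $k$ states lies in $I$ with probability at most $(m/n)^k\le e^{-k}$. Markov's inequality, as in \eqref{eq:markov}, and a union bound now give
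\[
\frac{\eta}{\log K+\eta}\le\Pr\bigl[\KL{C}{U_I}\le\log K+\eta\bigr]\le M\exp\bigl(-e^{-\eta}m/K\bigr).
\]
Hence $\log M\ge(1-o(1))n/(eK)$.

\smallskip
\emph{Step 2: targets with heavy atoms.} For the upper bound we construct a trial class. Let $k_0=\lceil n/(K\log^2K)\rceil$. Given a strictly positive $\pi$, let $I$ consist of $k_0$ states of largest mass, and put $\omega=\pi(I)$.

Suppose that $\omega\ge2/K$. Let $\widehat Q$ be the empirical distribution of $k_0$ independent draws from $\pi'=\pi(\cdot\mid I)$. Two applications of Jensen's inequality give
\[
\E\,\KL{\widehat Q}{\pi'}\le\log\E\sum_{x\in I}\frac{\widehat Q(x)^2}{\pi'(x)}=\log\Bigl(1+\frac{k_0-1}{k_0}\Bigr)\le\log2 .
\]
So some realization has $\KL{\widehat Q}{\pi}\le\log(2/\omega)\le\log K$. All such targets are therefore served by the class of all empirical distributions of $k_0$ points of $\X$. Its size is
\[
\binom{n+k_0-1}{k_0}\le\bigl(2eK\log^2K\bigr)^{k_0}=e^{o(n/K)}.
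\]

\smallskip
\emph{Step 3: the remaining targets.} Suppose that $\omega<2/K$, and now let $\pi'=\pi(\cdot\mid\X\setminus I)$. All estimates below are uniform in $\pi$. For large $K$,
\[
\max_x\pi'(x)\le\frac{\omega}{k_0(1-\omega)}\le\frac{4\log^2K}{n}.
\]
Fix $\delta\in(0,1)$ and put $k=\lceil e^{H(\pi')+3\delta}/K\rceil$. For large $K$ we have $k\le n$ and $k\ge n/(4K\log^2K)\ge\frac14\log n$. Draw $\xi_1,\dots,\xi_k$ independently from $\pi'$. Let $\widehat Q$ be their empirical distribution and $m_i$ the multiplicity of $\xi_i$ in the sample. Then
\begin{equation}\label{eq:empirical}
\KL{\widehat Q}{\pi}=-\log k+\frac1k\sum_i\log m_i+\frac1k\sum_i\log\frac1{\pi'(\xi_i)}-\log(1-\omega).
\end{equation}
The first average is nonnegative, with mean at most $(k-1)\max\pi'=O(K^{-1}\log^2K)=o(1)$. The second has mean $H(\pi')$ and variance at most
\[
\frac1k\,\E\log^2\bigl(n\pi'(\xi_1)\bigr)\le\frac{1+\log^2(4\log^2K)}{k}=o(1).
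\]
Here the states with $n\pi'(x)\le1$ contribute at most $1$ to the expectation, because $q\log^2q\le1$ on $(0,1]$. Thus \eqref{eq:empirical} is at most $-\log k+H(\pi')+3\delta\le\log K$ with probability $1-o(1)$.

Let $E\subseteq\X^k$ be the set of samples with $\KL{\widehat Q}{\pi}\le\log K$, and let $\kappa=\KL{\pi'}{U_{\X}}=\log n-H(\pi')$. The data-processing inequality for the indicator of $E$ gives
\[
(1-o(1))\log\frac1{U_{\X}^{\otimes k}(E)}-\log2\ \le\ k\kappa\ \le\ e^{3\delta}\frac nK\,\kappa e^{-\kappa}+\log n\ \le\ e^{3\delta}\frac{n}{eK}+\log n .
\]

Now choose a length uniformly from $\{1,\dots,n\}$, draw a sample of that length from $U_{\X}$, and take its empirical distribution $Q$. The law of $Q$ does not depend on $\pi$. For each target of this step, $\KL{Q}{\pi}\le\log K$ holds with probability at least $1/R$, where $\log R=(e^{3\delta}+o(1))n/(eK)$. Lemma~\ref{lem:net} provides a class of size at most $c\,nR\log(2R)$ serving all these targets. Add the class of Step~2, and let $\delta\to0$.
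\end{proof}

\section{Sharpness of the statements}\label{sec:sharpness}

Theorem~\ref{thm:main} needs both hypotheses when $d\ge2$. Without (S), the single function $-\Psi_p(u)$ has error zero at all targets. Without (N), subtracting a constant from a free energy makes its error negative at a given target. The next two examples show that the supremum in the definition of $\Gamma$ and the randomness of $C$ are needed too.

\begin{example}[The reference distribution must vary]\label{ex:fixed}
Fix $p_0\in\fam$ and let
\[
G(p,u)=\max_x\log\frac{p_0(x)}{p(x)}-\Psi_{p_0}(u).
\]
This is a separable bound, since $p\ge p_0\min_x(p(x)/p_0(x))$. Its gap vanishes at every model $(p_0,u)$, and these models realize every target in $\fam$. No random $Q$ has $\E\,\KL{Q}{\pi}=0$ at two distinct targets. So for $d\ge2$ one cannot replace $\Gamma$ in \eqref{eq:main} by the gap at a fixed reference distribution.
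\end{example}

\begin{example}[The free energy is not always minimax]\label{ex:minimax}
Let $\X=\{0,1\}$ and $V=\R^{\X}$. Write $P_z$ for the distribution with log-odds $z$, and put $\lambda(z)=\log(1+e^z)$, so that
\[
\KL{Q}{P_z}=\lambda(z)-H(Q)-zQ(1).
\]
Consider the three targets $P_{-10},P_0,P_{10}$. Define $r$ by $\lambda'(r)=(\lambda(10)-\lambda(0))/10$, and let $l=10-r$. Numerically $r=2.59\ldots$, so $0<r<l/2$. By the choice of $r$, the divergences $\KL{P_r}{P_0}$ and $\KL{P_r}{P_{10}}$ have a common value $\gamma$.

\emph{Every trial class of size two has error at least $\gamma$ at one of the three targets.} Indeed, for every $Q$,
\[
\frac{l}{10}\KL{Q}{P_0}+\frac{r}{10}\KL{Q}{P_{10}}=\KL{Q}{P_r}+\gamma\ge\gamma .
\]
So no $Q$ has divergence below $\gamma$ from both $P_0$ and $P_{10}$. By symmetry the same holds for $P_0$ and $P_{-10}$. It then holds for $P_{-10}$ and $P_{10}$, by convexity in $z$. The claim follows by the pigeonhole principle.

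\emph{Some scheme of size two has error below $\gamma$ at all three.} Let $\alpha:\R\to\R$ be the continuous function that equals $-x$ on $[0,l/2+r]$, is affine on $[l/2+r,l]$, and satisfies $\alpha(x+l)=\alpha(x)+r$. Let $\Lambda$ be its Lipschitz constant. For a model, put $x=\log(p(1)/p(0))$ and $y=u(1)-u(0)$; its target is $P_{x+y}$. With constants $b,\eta>0$ to be chosen, set
\[
G_1(p,u)=F(P_r;p,u)-\eta\,\alpha(x)+\eta\,\alpha(r-y)+b\eta^2 .
\]
This satisfies (S). With $v=x+y-r$, its gap is
\begin{equation}\label{eq:wiggle}
\KL{P_r}{P_{r+v}}-\eta\bigl(\alpha(x)-\alpha(x-v)\bigr)+b\eta^2 .
\end{equation}
The first term has positive second derivative in $v$ and attains its minimum $0$ at $v=0$. It is therefore at least $c_0\min(v^2,|v|)$ for some $c_0>0$. The second term is at least $-\eta\Lambda|v|$. So (N) holds if $b=\Lambda^2/(4c_0)$ and $\eta\le c_0/\Lambda$.

At the target $P_{10}$ we have $v=l$, and \eqref{eq:wiggle} equals $\gamma-\eta r+b\eta^2$ for every $x$. At the target $P_0$ we have $v=-r$, and \eqref{eq:wiggle} takes that same value whenever $x\in[0,l/2]+l\mathbb Z$. Let $G_2$ be obtained from $G_1$ by exchanging the two states. It has this gap at $P_{-10}$ for every $x$, and at $P_0$ whenever $x\in[-l/2,0]+l\mathbb Z$. The two sets of values of $x$ cover $\R$. Hence the scheme $(G_1,G_2)$ has error at most $\gamma-\eta r+b\eta^2$ at all three targets, and this is below $\gamma$ for small $\eta$.

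The two bounds share the middle target, and the log-odds of the reference distribution modulo $l$ decide which of them serves it. Free energies cannot divide the work in this way, since their gaps depend on the target alone.
\end{example}

\section{Discussion}\label{sec:discussion}

\begin{remark}[The exact case]\label{rem:rubin}
Suppose that a single separable bound $G$ has error zero at $Q\in\fam$. By \eqref{eq:orbit} and Fubini's theorem, $\fld=Q$ almost everywhere. By \eqref{eq:super} and Rademacher's theorem, the Lipschitz function $W$ has differential $(a,v)\mapsto aH(Q)+\langle Q,v\rangle$ almost everywhere on $(0,1)\times V$. So $W$ is affine there, and \eqref{eq:flat} gives $G^\flat=F(Q;\cdot,\cdot)$.

The difference $G-G^\flat=A'(p)+B'(u)$ is nonnegative and vanishes on the models with target $Q$. Every $p$ and every $u$ occurs in such a model. Thus every $p$ minimizes $A'$ and every $u$ minimizes $B'$, and the difference is zero. For $V=\R^{\X}$ this is the theorem of \cite{Rubin}.
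\end{remark}

\begin{remark}[A Hamilton--Jacobi equation]
For $V=\R^{\X}$, inequality \eqref{eq:super} shows that
\[
\partial_tW=H(\nabla_wW),\qquad \fld=\nabla_wW
\]
at every point of differentiability. Free energies correspond to the affine solutions. For $a>0$ and strictly positive $Q$, another solution is $W(t,w)=\phi(t+a,w+a\log Q)$. Formula \eqref{eq:flat} turns it into
\[
D_{a/(1+a)}(Q\,\|\,p)+a\log\E_Q\bigl[e^{-u/a}\bigr],
\]
where $D_\theta(Q\,\|\,p)=(\theta-1)^{-1}\log\sum_xQ(x)^\theta p(x)^{1-\theta}$. This is a R\'enyi bound of the kind studied by Atar, Chowdhary and Dupuis \cite{ACD}. Theorem~\ref{thm:main} applies in particular to any finite family of these bounds, with any choice of orders.
\end{remark}

\begin{remark}[Scope]
We have measured a scheme by the number of its bounds, so a continuous variational parameter enters through the number of bits used to store it. Computational cost plays no part, and the trial distributions supplied by Theorem~\ref{thm:main} need not be tractable. The supremum over models can be weakened to an average: \eqref{eq:finiteL} gives the comparison for an explicit random reference distribution, at the price of a factor that tends to one as its spread $L$ grows.
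\end{remark}

\begin{remark}[The size of the minimax advantage]
Example~\ref{ex:minimax} shows that other separable bounds can beat free energies at the worst target. Corollary~\ref{cor:worst} shows that free energies come within a factor $2$ of that error after the size is raised from $M$ to $O(dM\log(2M))$. We do not know whether the dependence on $d$ can be removed.
\end{remark}

\end{document}
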